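# The Exact Order of the Convergence Speed of Product Ratings under Herding Effects

Claude

*Autonomous unpublished manuscript*

## Abstract

A rating system displays a summary of past ratings, and that summary influences the next rating. Xie, Zhong, Lian, Wang and Chen modeled this herding effect. They gave sufficient conditions for the summary to converge to the ground-truth collective opinion, and an upper bound on its error for linear review selection mechanisms.

We determine the worst-case error over all accurate mechanisms, including nonlinear and history-dependent ones. One explicit formula gives it, up to constant factors, for every sequence of aggregation weights, every sequence of herding strengths, every number of ratings and every failure probability below a fixed threshold. The constants depend on none of these. The upper bound holds in every norm, and the lower bound matches it for a class that includes all $\ell_p$ norms and all polyhedral norms. For this class we also replace the earlier convergence conditions by a necessary and sufficient one. Finally, under constant herding strength $1-\kappa\ge1/2$, we find the order of the number of ratings that the best aggregation rule needs in every norm. In total variation it is $\epsilon^{-2}(\kappa^{-3}+\kappa^{-2}\ln(1/\delta))$.

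## 1 Introduction

Visitors to Amazon or TripAdvisor see a histogram of past ratings and a few selected reviews before they rate a product. Displayed opinions are known to bias later ones [22]. In the model of Xie et al. [1], each user partly follows an initial opinion formed from the display. A review selection mechanism is *accurate* if this opinion is never farther from the truth than the histogram is.

Theorem 1 of [1] proves that the histogram converges under every accurate mechanism. It requires Robbins–Monro conditions on the weights and herding strengths bounded away from one, and it gives no speed. Theorem 3 of [1] bounds the speed from one side, for linear mechanisms only. Two examples, both consequences of Theorem 3 below, show what these results leave out.

**Example 1 (Accurate reviews can slow convergence).** Take equal weights and herding strength $1/2$. Without reviews, the error after $n$ ratings is $O(\sqrt{\ln n/n})$ by [1]. Some mechanisms that are accurate in total variation produce an error of the larger order $\ln n/\sqrt n$.

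**Example 2 (Strong herding).** Take equal weights and herding strength $0.8$. The bound of [1] on the probability of an error above $\epsilon$ is $2\exp(-\Theta(n^{0.4}\epsilon^2))$. For small $\epsilon$ and large $n\epsilon^5$, the true probability under the worst accurate mechanism is $\exp(-\Theta(n\epsilon^5))$.

So the existing metric can misjudge the worst-case speed in either direction. We ask: *(1) What is the speed for a given aggregation rule when the mechanism is only known to be accurate? (2) Exactly which rules converge? (3) How many ratings does the best rule need?* We answer these as follows.

- We give a metric for the worst-case error with upper and lower bounds that are uniform over weights, herding strengths, sample sizes and confidence levels (Theorem 1).
- We deduce an exact criterion for almost sure convergence, which strictly extends [1, Theorem 1] (Theorem 2).
- We evaluate the metric for polynomial weights and minimize it over all weights (Theorems 3 and 4).

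Section 2 recalls the model and Section 3 states the results. Section 4 compares them with earlier work, and Section 5 concludes. All proofs are in Appendix A.

## 2 Model

### 2.1 Unbiased Product Rating

Ratings take values in $\{1,\dots,M\}$ with $M\ge3$. Let $\mathcal O\subset\mathbb R^M$ be the probability simplex, with vertices $e_1,\dots,e_M$. The ground-truth collective opinion is $\alpha\in\mathcal O$. For lower bounds and necessity statements only, we assume $\alpha_{\min}:=\min_m\alpha_m>0$.

Errors lie in $V=\{x\in\mathbb R^M:\sum_mx_m=0\}$. We fix a norm $\|\cdot\|$ on $V$, scaled so that $\mathcal O$ has diameter one. We write $|\cdot|_p$ for the $\ell_p$ norm and $b_J$ for the restriction of a vector $b$ to an index set $J$.

### 2.2 Rating Under Herding Effects

Let $R_j$ be the $j$-th rating and $\mathcal H_j$ the history $(R_1,\dots,R_j)$. An aggregation rule is a deterministic sequence of weights $w_j\ge0$ with $w_1>0$. The historical collective opinion and the relative weights are
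$$\beta_j=\frac{\sum_{i\le j}w_ie_{R_i}}{\sum_{i\le j}w_i},\qquad \tilde w_j=\frac{w_j}{\sum_{i\le j}w_i}.$$
Given $\mathcal H_{j-1}$, the rating $R_j$ has law
$$\mu_j=\gamma_{j-1}\theta_{j-1}+(1-\gamma_{j-1})\alpha .$$
Here $\gamma_j\in[0,1]$ is a deterministic herding strength, $\theta_j\in\mathcal O$ is the initial opinion, and $\theta_0=\alpha$.

**Definition 1.** Fix accuracies $\eta_j\in[0,1]$. A mechanism $(\theta_j)$ is *admissible* if each $\theta_j$ is a function of $\mathcal H_j$ and
$$\|\theta_j-\alpha\|\le(1-\eta_j)\|\beta_j-\alpha\|\qquad(j\ge1).$$
The *worst-case error* $Q_n(\delta)$ is the least $\epsilon$ such that $\mathbb P[\|\beta_n-\alpha\|>\epsilon]\le\delta$ under every admissible mechanism.

The case $\eta\equiv0$ is Assumption 1 of [1]. The *linear mechanism* $\theta_j=(1-\eta_j)\beta_j+\eta_j\alpha$ is admissible. We do not assume $\sup_j\gamma_j<1$. The effective herding strengths are $g_1=0$ and $g_j=(1-\eta_{j-1})\gamma_{j-1}$ for $j\ge2$.

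## 3 Theoretical Analysis and Implications

### 3.1 A Metric for the Convergence Speed

**Influence of a rating.** Fix $n$ and put
$$q_j=1-\tilde w_j(1-g_j),\qquad P_j=P_{j,n}=\prod_{l=j+1}^nq_l,\qquad a_j=\tilde w_jP_j .$$
Then $0=P_0<P_1\le\dots\le P_n=1$. The number $a_j$ measures the influence of rating $j$ on $\beta_n$. The speed metric of [1] is $\phi_n=2/|a|_2^2$. Let $a^{(k)}$ be the vector $a$ with its first $k$ entries set to zero.

**Generations.** Put $\lambda_1=1$ and $\lambda_j=\tilde w_jg_j/q_j$ for $j\ge2$. Since $q_j\ge g_j$, we have $0\le\lambda_j\le\tilde w_j\le 1$. With $\Lambda_j=\lambda_1+\dots+\lambda_j$, divide the ratings into *generations*
$$G_m=\{j\le n:\ m\le2\Lambda_j<m+1\}.$$

**Shape of the norm.** For a unit vector $u\in V$, let
$$\rho_u(t)=\max_{\|z\|\le t}\frac{\|u+z\|+\|u-z\|}2-1,\qquad \rho(t)=\max_{\|u\|=1}\rho_u(t).$$
Thus $\rho$ is the modulus of smoothness. Both functions are convex and nondecreasing, and both lie between $0$ and $t$. We call the norm *regular* if $\rho_u\ge c_\rho\,\rho$ for some unit $u$ and some $c_\rho>0$.

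**Lemma 1.** *For $1\le p<\infty$, the $\ell_p$ norm is regular and $\rho(t)\asymp t^{\min(p,2)}$ on $[0,1]$. Every norm that fails to be differentiable at some nonzero point is regular, with $\rho(t)\asymp t$. This includes all polyhedral norms, such as $\ell_\infty$.*

**The metric.** For $b\in\mathbb R_+^n$ and $t\ge0$, define
$$B(b)=\inf\Big\{s>0:\sum_m\rho\big(|b_{G_m}|_2/s\big)\le1\Big\},\qquad K(b,t)=\min_{J\subseteq\{1,\dots,n\}}\big(|b_J|_1+t\,|b_{J^c}|_2\big),$$
$$\boxed{\ \Psi_n(t)=\min_{0\le k\le n}\Big\{P_k+B(a^{(k)})+K(a^{(k)},t)\Big\}\ }$$
Define $B_u$ and $\Psi_n^u$ in the same way with $\rho_u$ in place of $\rho$.

The term $P_k$ bounds the effect of the first $k$ ratings. The term $B$ is the bias that a mechanism can build from later noise, and $K$ is the random fluctuation. If $\rho(t)\asymp t^s$ on $[0,1]$, then $B(b)\asymp(\sum_m|b_{G_m}|_2^s)^{1/s}$. Influences then add in $\ell_2$ within a generation and in $\ell_s$ across generations.

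### 3.2 Convergence Speed of the Historical Collective Opinion

**Theorem 1.** *There are an absolute constant $C_0\ge1$ and a constant $c_*\in(0,1/e]$, depending only on $\alpha$ and the norm, such that the following hold for all $w,\gamma,\eta$ and $n$.*

*(a) For every admissible mechanism, every $0\le k\le n$ and every $t>0$,*
$$\mathbb P\Big[\max_{1\le j\le n}P_j\|\beta_j-\alpha\|>P_k+C_0\sqrt M\,B(a^{(k)})+K(a^{(k)},t)\Big]\le e^{-2t^2}.$$

*(b) For every $0<\delta\le c_*$ and every unit vector $u$,*
$$c_*\,\Psi^u_n\big(\sqrt{\ln(1/\delta)}\big)\le Q_n(\delta)\le C_0\sqrt M\,\Psi_n\big(\sqrt{\ln(1/\delta)}\big).$$
*In particular, for a regular norm,*
$$Q_n(\delta)\asymp\Psi_n\big(\sqrt{\ln(1/\delta)}\big),$$
*with constants depending only on $\alpha$ and the norm.*

Taking $k=0$ and $J=\emptyset$ in (a) gives
$$\mathbb P\big[\|\beta_n-\alpha\|>C_0\sqrt M\,B(a)+\epsilon\big]\le e^{-\phi_n\epsilon^2}.$$
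So the exponent of [1] holds unchanged for every admissible mechanism, once a bias term is added. Example 1 shows that this term cannot be dropped. Other choices of $k$ and $J$ give the gain in Example 2, and (b) shows that for regular norms no further gain in order is possible.

The proof of (a) has two by-products.

- For the linear mechanism, $\mathbb P[|\beta_{n,m}-\alpha_m|>P_k+K(a^{(k)},t)]\le2e^{-2t^2}$. This contains [1, Theorem 3].
- If an attacker chooses the ratings with indices in a fixed set $\mathcal I\subseteq\{1,\dots,n\}$, then (a) holds with $|a^{(k)}_{\mathcal I}|_1$ added to the threshold.

### 3.3 Convergence of the Historical Collective Opinion

Let $\phi_n^*(\epsilon)=\sup\{t^2:\Psi_n(t)\le\epsilon\}$, with $\sup\emptyset=0$. When $\sum_j\tilde w_j(1-g_j)=\infty$, define checkpoints by $n_0=0$ and
$$n_m=\max\{n>n_{m-1}:P_{n_{m-1}+1,\,n}\ge1/2\}.$$

**Theorem 2.** *Suppose that*
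$$\sum_j\tilde w_j(1-g_j)=\infty\qquad\text{and}\qquad\sum_{m\ge1}e^{-\phi^*_{n_m}(\epsilon)}<\infty\quad\text{for every }\epsilon>0.\tag{1}$$
*Then $\beta_n\to\alpha$ almost surely under every admissible mechanism. For a regular norm, (1) is also necessary for this conclusion.*

*In every norm, (1) follows from the hypotheses $\sup\gamma_j<1$, $\sum\tilde w_j=\infty$ and $\sum\tilde w_j^2<\infty$ of [1, Theorem 1]. It also holds for $\tilde w_j=j^{-1/2}$ and $g_j=1-j^{-1/5}$, where the first and third of these fail.*

Theorem 2 allows herding to approach full strength, and it imposes no monotonicity on the weights.

### 3.4 Recency Aware Aggregation Rules

**Theorem 3.** *Let the norm be regular. Let $w_j=j^c$ with $c\ge0$, and let $g_j=g\in(0,1)$ for $j\ge2$. Put $\nu=(c+1)(1-g)$ and $t=\sqrt{\ln(1/\delta)}$. For $n\ge2$ and $e^{-n}\le\delta\le c_*$,*
$$Q_n(\delta)\asymp\begin{cases}t/\sqrt n,&\nu>1/2,\\[4pt] \dfrac1{\sqrt n}\Big(\dfrac1{\rho^{-1}(1/\ln n)}+t\sqrt{\ln(en/t^2)}\Big),&\nu=1/2,\\[8pt] (t^2/n)^{\nu},&\nu<1/2.\end{cases}$$
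*Here the constants also depend on $c$ and $g$.*

An operator therefore obtains the order $n^{-1/2}$ of independent ratings exactly when $c>(2g-1)/(2-2g)$. Within this family of rules, the norm affects the order only at the threshold.

### 3.5 Product Quality Estimation

Quality scores are computed from $\beta_n$, so we ask how accurate the best rule can make it. The next result needs no regularity.

**Theorem 4.** *Let the norm be arbitrary, and let $g_j=1-\kappa$ for $j\ge2$, where $0<\kappa\le1/2$. For all $n$ and $0<\delta\le c_*$,*
$$\inf_wQ_n(\delta)\asymp\min\Big\{1,\ \frac1{\sqrt n}\Big(\frac1{\sqrt\kappa\,\rho^{-1}(\kappa)}+\frac{\sqrt{\ln(1/\delta)}}\kappa\Big)\Big\},$$
*with constants depending only on $\alpha$ and the norm. The rule $\tilde w_j=1/(1+\kappa(j-1))$ attains this order for all $n$ and $\delta$.*

For $\epsilon$ below a constant, the number of ratings needed to reach error $\epsilon$ with confidence $1-\delta$ thus has the following order.

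| Norm | Number of ratings |
|---|---|
| $\ell_p$, $2\le p<\infty$ | $\epsilon^{-2}\kappa^{-2}\ln(1/\delta)$ |
| $\ell_p$, $1<p<2$ | $\epsilon^{-2}\big(\kappa^{-1-2/p}+\kappa^{-2}\ln(1/\delta)\big)$ |
| $\ell_1$, $\ell_\infty$, polyhedral | $\epsilon^{-2}\big(\kappa^{-3}+\kappa^{-2}\ln(1/\delta)\big)$ |

**Lessons learned.** The norm in which reviews are accurate determines the cost of the bias. The cost of higher confidence has the same order in all norms, and the two costs add.

## 4 Related Work

The model comes from [1]. Persuasion cascades are studied in [2], and Bayesian learning from reviews in [3]. With equal weights and a linear mechanism, the model is an urn of Friedman type. In that case the transition at $\nu=1/2$ is classical [13]. Asymptotic large deviation principles are known for urns and for the related elephant random walk [14, 15].

The closest finite-sample results concern contractive stochastic approximation in general norms. Chen, Maguluri and Zubeldia [4], Chandak [5], and Agrawal, Maguluri and Zubeldia [6] prove concentration bounds for polynomial step sizes. In $\ell_\infty$, the squared-error bound of [5] is of order $\ln(Mn/\delta)/(\kappa^3n)$. These works allow unbounded iterates and more general noise, and [5] has better dependence on the dimension than we do. Tamizholi, Chandak and Singh [7] prove nearly matching residual bounds for Euclidean nonexpansive maps, again with polynomial steps. We know of no earlier two-sided bound that covers arbitrary steps, time-varying contraction factors and the whole tail.

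Exponential summability has long been known to be a sufficient substitute for square summability [9]; see also [8]. The bias caused by nonsmoothness appears in the Q-learning lower bound of [11] and in the constant-step analysis of [12]. The rule in Theorem 4 is Wainwright's rescaled linear step size [10].

Our proofs borrow several tools. The functional $K$ and the passage from moments to tails come from the theory of Rademacher sums [16, 17]. The weights $\pi_{i,j}$ of Lemma 2 are standard for Krasnoselskii–Mann iterations [19]. The averaged noise of Lemma 4 is used in [5, 20]. Concentration through propagated Lipschitz constants appears in [21]; we apply it to the value function of a control problem.

## 5 Conclusion

For regular norms, $\Psi_n$ gives the order of the worst-case error of every aggregation rule, and it decides which rules converge almost surely. For other norms, the two sides of Theorem 1(b) may differ, although Theorem 4 remains sharp. We have not optimized the constants or their dependence on $M$. The lower bounds use mechanisms tailored to the parameters, so a particular platform may converge faster.

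## References

[1] H. Xie, M. Zhong, D. Lian, Z. Wang, E. Chen. Analytical and empirical study of herding effects in recommendation systems. arXiv:2408.10895, 2024.

[2] H. Xie, Y. Li, J. C. S. Lui. Understanding persuasion cascades in online product rating systems. *AAAI*, 2019.

[3] D. Acemoglu, A. Makhdoumi, A. Malekian, A. Ozdaglar. Learning from reviews: the selection effect and the speed of learning. *Econometrica* 90, 2022.

[4] Z. Chen, S. T. Maguluri, M. Zubeldia. Concentration of contractive stochastic approximation: additive and multiplicative noise. arXiv:2303.15740, 2023.

[5] S. Chandak. Concentration and mean-square bounds for contractive stochastic approximation: a unified elementary approach. arXiv:2607.17595, 2026.

[6] S. Agrawal, S. T. Maguluri, M. Zubeldia. Concentration of general stochastic approximation under heavy-tailed Markovian noise. arXiv:2605.20999, 2026.

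[7] R. Tamizholi, S. Chandak, R. Singh. Optimal last-iterate bounds for nonexpansive stochastic approximation. arXiv:2611.13846, 2026.

[8] H. H. Nguyen, Q. D. T. Nguyen, D. A. Nguyen, S. T. Maguluri. Almost sure convergence of stochastic approximation: an interplay of noise and step size. arXiv:2602.10580, 2026.

[9] M. Benaïm. Dynamics of stochastic approximation algorithms. *Séminaire de Probabilités XXXIII*, 1999.

[10] M. J. Wainwright. Stochastic approximation with cone-contractive operators: sharp $\ell_\infty$-bounds for Q-learning. arXiv:1905.06265, 2019.

[11] G. Li, C. Cai, Y. Chen, Y. Wei, Y. Chi. Is Q-learning minimax optimal? A tight sample complexity analysis. *Oper. Res.* 72, 2024.

[12] Y. Zhang, D. Huo, Y. Chen, Q. Xie. Prelimit coupling and steady-state convergence of constant-stepsize nonsmooth contractive SA. *SIGMETRICS*, 2024.

[13] D. A. Freedman. Bernard Friedman's urn. *Ann. Math. Statist.* 36, 1965.

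[14] S. Franchini. Large deviations for generalized Pólya urns with arbitrary urn function. *Stochastic Process. Appl.* 127, 2017.

[15] J.-L. Fatras. Large deviations and convexity transition for the multidimensional elephant random walk. arXiv:2611.24132, 2026.

[16] S. J. Montgomery-Smith. The distribution of Rademacher sums. *Proc. Amer. Math. Soc.* 109, 1990.

[17] P. Hitczenko. Domination inequality for martingale transforms of a Rademacher sequence. *Israel J. Math.* 84, 1993.

[18] J. Lindenstrauss, L. Tzafriri. *Classical Banach Spaces II*. Springer, 1979.

[19] R. Cominetti, J. A. Soto, J. Vaisman. On the rate of convergence of Krasnosel'skii–Mann iterations and their connection with sums of Bernoullis. *Israel J. Math.* 199, 2014.

[20] M. Bravo, R. Cominetti. Stochastic fixed-point iterations for nonexpansive maps: convergence and error bounds. arXiv:2208.04193, 2022.

[21] N. Frikha, S. Menozzi. Concentration bounds for stochastic approximations. *Electron. Commun. Probab.* 17, 2012.

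[22] L. Muchnik, S. Aral, S. J. Taylor. Social influence bias: a randomized experiment. *Science* 341, 2013.

## A Technical Proofs

### A.1 Preliminaries

The letter $C$ denotes an absolute constant that may change between occurrences. We use four known facts.

- **(F1)** [18, Section 1.e] In dimension at least two, $\rho(t)\ge\sqrt{1+t^2}-1$. Also $\rho(t)/t^2\le C\rho(s)/s^2$ for $0<s\le t$.
- **(F2)** [17] For independent random signs $\varepsilon_j$, a vector $b\in\mathbb R_+^n$ and an integer $p\ge2$, we have $(\mathbb E|\sum b_j\varepsilon_j|^p)^{1/p}\ge(|b_J|_1+\sqrt p\,|b_{J^c}|_2)/C$, where $J$ indexes the $\min(p,n)$ largest entries of $b$.
- **(F3)** (Maximal Azuma–Hoeffding.) Suppose that martingale differences $D_j$ lie, given the past, in intervals of deterministic lengths $b_j$. Then $\mathbb P[\max_i\sum_{j\le i}D_j>t|b|_2]\le e^{-2t^2}$.
- **(F4)** (Paley–Zygmund.) For $Y\ge0$ with $0<\mathbb EY^2<\infty$, we have $\mathbb P[Y\ge\mathbb EY/2]\ge(\mathbb EY)^2/(4\mathbb EY^2)$.

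By (F1), $\rho(y)\le\rho(s)(1+Cy^2/s^2)$ for all $y\ge0$ and $s>0$. Hence, for $Y\ge0$,
$$\mathbb E\rho(Y)\le C\rho\big(\sqrt{\mathbb EY^2}\big).\tag{2}$$

The following properties are immediate from the definitions. The functions $B$, $B_u$ and $K$ are nondecreasing in each entry of $b$. For $t\ge1$, $K(b,t)\ge|b|_2$. Both $\Psi_n$ and $\Psi_n^u$ are nondecreasing and at most $1$, and multiplying $t$ by $s\ge1$ multiplies them by at most $s$. For a regular norm, convexity gives $\rho(c_\rho t)\le\rho_u(t)$, so $\Psi_n^u\ge c_\rho\Psi_n$.

**Rescaling.** Fix $n$. In sums that involve $\lambda_{n+1}$, we use the convention $\lambda_{n+1}=1$. Put $X_0=0$, $X_j=P_j(\beta_j-\alpha)$ and $\xi_j=e_{R_j}-\mu_j$. Then $\|X_j\|\le P_j$, and the $\xi_j$ are martingale differences.

Set $H_1=0$. For $j\ge2$, write $\theta_{j-1}=\alpha+(1-\eta_{j-1})H_j/P_{j-1}$, choosing $H_j$ with $\|H_j\|\le\|X_{j-1}\|$. We have $P_j(1-\tilde w_j)=(1-\lambda_j)P_{j-1}$ and $a_jg_j=\lambda_jP_{j-1}$. Therefore
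$$X_j=(1-\lambda_j)X_{j-1}+\lambda_jH_j+a_j\xi_j,\qquad\|H_j\|\le\|X_{j-1}\|.\tag{3}$$
Conversely, predictable vectors $H_j$ with $\|H_j\|\le\|X_{j-1}\|$ define an admissible mechanism whenever $\alpha+H_j/P_{j-1}\in\mathcal O$ for $j\ge2$. The linear mechanism is $H_j=X_{j-1}$.

Since $\mathcal O$ has diameter one, $\|x\|\le|x|_1/2\le\sqrt M|x|_2$ on $V$. Also $\mathbb E|\xi_j|_2^2\le1$. Orthogonality gives, for deterministic $b$,
$$\mathbb E\Big\|\sum_jb_j\xi_j\Big\|^2\le M|b|_2^2.\tag{4}$$
The same holds conditionally on any history that precedes the terms of the sum.

**Proof of Lemma 1.** Let $x=(1,-1,0,\dots,0)$ and $z=(1,1,-2,0,\dots,0)$. For $0\le t\le1$ and some $c_p>0$,
$$|x\pm tz|_p^p=(1+t)^p+(1-t)^p+(2t)^p\ge2+c_pt^{\min(p,2)}.$$
So $\rho_u(t)\gtrsim t^{\min(p,2)}$ on $[0,1]$ for $u=x/\|x\|$. The matching upper bound on $\rho$ is classical [18, Section 1.e]. For $t\ge1$, convexity gives $\rho_u(t)\ge t\rho_u(1)\ge\rho_u(1)\rho(t)$.

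If a norm is not differentiable at a unit vector $u$, it has distinct norming functionals $f,f'$ there. Then $\|u+z\|+\|u-z\|\ge2+(f-f')(z)$, so $\rho_u(t)\ge t\|f-f'\|_*/2$. Together with $\rho(t)\le t$, this proves the claim. ∎

### A.2 The Upper Bound

**Lemma 2.** *Let $b\in\mathbb R_+^n$, $W_0=0$ and $W_j=(1-\lambda_j)W_{j-1}+\lambda_jH_j+b_j\xi_j$. Suppose that $H_j$ is predictable with $\|H_j\|\le\|W_{j-1}\|$, and that $\xi_j=e_{R_j}-\mu_j$, where $R_j$ has an arbitrary conditional law $\mu_j$. Then $\mathbb E\|W_n\|\le C_0\sqrt M\,B(b)$.*

**Proof.** The case $b=0$ is trivial. Otherwise, by homogeneity, assume $B(b)=1/(6\sqrt M)$. We must show that $\mathbb E\|W_n\|\le C$.

*Step 1: a potential.* Let $\psi(0)=0$ and $\psi'(y)=\min\{(y-1)_+,1\}$, and put $\Phi(x)=\psi(\|x\|)$. This function is convex and satisfies $\Phi(x)\ge\|x\|-3/2$. We have $\psi(y+h)\le\psi(y)+\psi'(y)h+\min(h^2/2,|h|)$. Hence
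$$\Phi(x+z)+\Phi(x-z)-2\Phi(x)\le\psi'(\|x\|)\big(\|x+z\|+\|x-z\|-2\|x\|\big)+\min(\|z\|^2,2\|z\|).$$
The first term vanishes if $\|x\|\le1$. Otherwise it is at most $2\|x\|\rho(\|z\|/\|x\|)\le2\rho(\|z\|)$. The second term is at most $4\rho(\|z\|)$ by (F1). For a centered random vector $S$, Jensen's inequality gives $\mathbb E\Phi(x-S)\ge\Phi(x)$, and so
$$\mathbb E\Phi(x+S)\le\Phi(x)+6\,\mathbb E\rho(\|S\|).\tag{5}$$

*Step 2: pairing each $H_i$ with the noise that follows it.* Let $\pi_{i,j}=\lambda_i\prod_{h=i+1}^j(1-\lambda_h)$. Since $\lambda_1=1$, we have $\sum_{i\le l}\pi_{i,j}=\prod_{h=l+1}^j(1-\lambda_h)$ for $1\le l\le j$. Unrolling the recursion therefore gives the convex combination
$$W_j=\sum_{i\le j}\pi_{i,j}\,(H_i+S_{i,j}),\qquad S_{i,j}=\sum_{l=i}^jb_l\xi_l .$$
Given the history before time $i$, the vector $H_i$ is fixed and $S_{i,j}$ is centered. Also $\Phi(H_i)\le\Phi(W_{i-1})$.

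Put $y_j=\mathbb E\Phi(W_j)$ and $v_j=\sum_{i\le j}\pi_{i,j}y_{i-1}$. Apply convexity and (5). Then apply (2) and (4), with $i$ drawn independently from $\pi_{\cdot,j}$. This gives
$$y_j\le v_j+C\rho(\sqrt M\sigma_j),\qquad\sigma_j^2=\sum_{l\le j}b_l^2\prod_{h=l+1}^j(1-\lambda_h).$$
Now $v_1=0$, $v_{j+1}=(1-\lambda_{j+1})v_j+\lambda_{j+1}y_j$ and $v_{n+1}=y_n$. Summing the increments of $v$ gives
$$y_n\le C\sum_{j=1}^n\lambda_{j+1}\,\rho(\sqrt M\sigma_j).\tag{6}$$

*Step 3: summing over generations.* If $j\in G_m$ and $l\in G_{m-d}$ with $l\le j$, then $\Lambda_j-\Lambda_l\ge(d-1)/2$. Hence $\sigma_j\le\sum_{d\ge0}e^{-(d-1)/4}|b_{G_{m-d}}|_2$. The coefficients sum to less than $6$, so convexity gives
$$\rho(\sqrt M\sigma_j)\le\sum_{d\ge0}\frac{e^{-(d-1)/4}}6\,\rho\Big(\frac{|b_{G_{m-d}}|_2}{B(b)}\Big).$$
Moreover $\sum_{j\in G_m}\lambda_{j+1}\le3/2$. By the definition of $B$, the sum in (6) is at most $3/2$. Thus $\mathbb E\|W_n\|\le y_n+3/2\le C$. ∎

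**Proof of Theorem 1(a).** Define $U_n(x)=\|x\|$ and, backwards in $j$,
$$U_{j-1}(x)=\max_{\|v\|\le1,\ \mu\in\mathcal O}\ \mathbb E_{R\sim\mu}\,U_j\big((1-\lambda_j)x+\lambda_j\|x\|v+a_j(e_R-\mu)\big).$$
The map $x\mapsto(1-\lambda_j)x+\lambda_j\|x\|v$ is $1$-Lipschitz, so by induction each $U_j$ is $1$-Lipschitz. Choosing $\|x\|v=x$ and $\mu=e_1$ shows that $U_j(x)\ge\|x\|$.

Start at $0$ at time $k$ and follow the maximizing choices. This gives a process as in Lemma 2 with $b=a^{(k)}$. Hence $U_k(0)\le C_0\sqrt MB(a^{(k)})$, and
$$U_k(X_k)\le P_k+C_0\sqrt M\,B(a^{(k)}).$$

Given $\mathcal H_{j-1}$, the $M$ possible values of $U_j(X_j)$ differ by at most $a_j$. By (3), their $\mu_j$-average is at most $U_{j-1}(X_{j-1})$. Let $D_j$ be $U_j(X_j)$ minus this average. Then $D_j\le a_j$. For $i\ge k$ and any $J$,
$$\|X_i\|\le U_i(X_i)\le U_k(X_k)+|a^{(k)}_J|_1+\sum_{k<j\le i,\ j\notin J}D_j .$$
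Apply (F3), with $J$ attaining $K(a^{(k)},t)$. For $i<k$ we have $\|X_i\|\le P_k$. This proves (a).

The bound $D_j\le a_j$ holds for every value of $R_j$. So replacing $J$ by $J\cup\mathcal I$ proves the statement about attackers. For the linear mechanism, apply the same splitting and (F3) to both signs of the $m$-th coordinate of $X_n=X_k+\sum_{j>k}a_j\xi_j$. ∎

### A.3 The Lower Bound

The constants $c_0,\dots,c_4$ depend only on $\alpha$ and the norm. Choose $r\in(0,1]$ such that $\alpha_m+x_m\ge\alpha_{\min}/2$ for all $m$ whenever $x\in V$ and $\|x\|\le r$.

**Lemma 3.** *There is $c_1\in(0,1)$ with the following property. Suppose that $\|\mu_j-\alpha\|\le r$ always holds for $k<j\le n$. Let $f$ be a linear functional on $V$ of norm one, let $b\ge0$ be deterministic and supported on $(k,n]$, and let $p\ge2$ be an integer. Then*
$$\mathbb P\Big[\sum_jb_jf(\xi_j)\ge c_1K(b,\sqrt p)\ \Big|\ \mathcal H_k\Big]\ge c_1^p .$$

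**Proof.** Condition on $\mathcal H_k$ and assume $b\neq0$. Let $\zeta_j=f(\xi_j)$, so $|\zeta_j|\le1$. The simplex contains a ball of radius $r$, so $|f(e_m-\mu_j)|\ge r$ for some $m$. Hence $\mathbb E[|\zeta_j|\mid\mathcal H_{j-1}]\ge2c_0$, where $c_0=r\alpha_{\min}/4$.

Let $\zeta$ be any centered variable with $\mathbb E|\zeta|\ge2c_0$, and let $F$ be convex. Conditioning on whether $\zeta>0$ gives a centered two-point variable, with one value at least $c_0$ and the other at most $-c_0$. By Jensen's inequality, and because $F$ lies below its chord between these values,
$$\mathbb EF(\zeta)\ge\tfrac12\big(F(c_0)+F(-c_0)\big).$$

Put $S=\sum b_j\zeta_j$. Use this inequality to replace $\zeta_n,\zeta_{n-1},\dots$ in turn by $c_0\varepsilon_n,c_0\varepsilon_{n-1},\dots$. By symmetry and (F2),
$$\mathbb ES_+^p\ge\tfrac12\big(c_0K(b,\sqrt p)/C\big)^p .$$
Splitting the sum at the optimal $J$ and integrating (F3) gives $(\mathbb E|S|^{2p})^{1/(2p)}\le CK(b,\sqrt p)$. Now apply (F4) to $S_+^p$. ∎

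**Lemma 4.** *There is $c_2\in(0,1/e]$ with the following property. Let $u$ be a unit vector, let $0\le k<n$, let $p\ge2$ be an integer, and let*
$$0<\omega\le\min\big\{P_{k+1},\ B_u(a^{(k)})+K(a^{(k)},\sqrt p)\big\}.$$
*Then some admissible choice of $\theta_k,\dots,\theta_{n-1}$ gives, for every history $\mathcal H_k$,*
$$\mathbb P\Big[\max_{k\le j\le n}\|X_j\|\ge c_2\omega\ \Big|\ \mathcal H_k\Big]\ge c_2^p .$$

**Proof.** Condition on $\mathcal H_k$, and write $X^*$ for the maximum. Put $L=rc_1\omega/8$ and choose
$$H_{k+1}=0,\qquad H_j=\min(\|X_{j-1}\|,L)\,u\quad(k+2\le j\le n).$$
For $j\ge k+2$ we have $\|H_j\|/P_{j-1}\le L/P_{k+1}\le r$. So this choice is admissible, and Lemma 3 applies.

*Step 1: a pathwise bound.* Let $f$ be a functional of norm one with $f(u)=1$, and put $\Delta(x)=\|x\|-f(x)$. Then $\Delta$ is subadditive, satisfies $0\le\Delta(x)\le2\|x\|$, and vanishes on nonnegative multiples of $u$. Define
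$$Z_k=0,\qquad Z_j=(1-\lambda_j)Z_{j-1}+a_j\xi_j,\qquad\chi_j=\prod_{l=k+1}^j(1-\lambda_l).$$
By (3), $X_j=Y_ju+Z_j+\chi_jX_k$ for some $Y_j\in[0,L]$. Subadditivity gives
$$\Delta(X_j)\ge\Delta(Lu+Z_j)-2\chi_j\|X_k\| .$$

On the event $X^*\le L$, for $j\ge k+2$,
$$f(X_j)=f(X_{j-1})+\lambda_j\Delta(X_{j-1})+a_jf(\xi_j).$$
Also $f(X_{k+1})\ge-\|X_k\|+a_{k+1}f(\xi_{k+1})$, and $\sum_j\lambda_{j+1}\chi_j\le1$ by telescoping. On this event, therefore, $f(X_n)\ge S+A-3\|X_k\|$, where
$$S=\sum_{j=k+1}^na_jf(\xi_j),\qquad A=\sum_{j=k+1}^{n-1}\lambda_{j+1}\Delta(Lu+Z_j)\ge0 .$$
It follows that on every path
$$X^*\ge\min\{L,\ (S+A)/4\}.\tag{7}$$

*Step 2: noise creates drift.* Let $\tau_j^2=\sum_{l=k+1}^ja_l^2\prod_{i=l+1}^j(1-\lambda_i)^2$. We claim that
$$\mathbb P\big[\Delta(Lu+Z_j)\ge L\rho_u(c_1\tau_j/L)\big]\ge c_1^2.\tag{8}$$
Put $y=c_1\tau_j/L$. We may assume $\rho_u(y)>0$. Since $\Delta(u+z)+\Delta(u-z)=\|u+z\|+\|u-z\|-2$, there is $z$ with $\|z\|\le y$ and $\Delta(u+z)\ge\rho_u(y)$.

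Let $f'$ be a norming functional at $u+z$, and put $h=f'-f$. Then $h\le\Delta$ everywhere and $h(u+z)=\Delta(u+z)>0$. Lemma 3 with $p=2$ shows that, with probability at least $c_1^2$,
$$h(Z_j)\ge c_1\tau_j\|h\|_*\ge Lh(z).$$
On that event $\Delta(Lu+Z_j)\ge h(Lu+Z_j)\ge Lh(u+z)\ge L\rho_u(y)$. This proves (8).

Put $A_0=L\sum_{j=k+1}^{n-1}\lambda_{j+1}\rho_u(c_1\tau_j/L)$. Multiply each term of $A_0$ by the indicator of its event in (8). The resulting sum is at most $\min(A,A_0)$ and has mean at least $c_1^2A_0$. Hence
$$\mathbb P[A\ge c_1^2A_0/2]\ge c_1^2/2.\tag{9}$$

*Step 3: comparison with generations.* For a generation $G$ with last index $i_G>k$, let
$$I_G=\{j:\ i_G\le j\le n,\ \Lambda_j-\Lambda_{i_G}<1/2\}.$$
These sets have three properties.

- For $j\in I_G$, we have $\tau_j\ge|a^{(k)}_G|_2/4$. Indeed, for $l\in G$, the products of $1-\lambda_i$ over $(l,i_G]$ and over $(i_G,j]$ are each at least $1/2$.
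- We have $\sum_{j\in I_G}\lambda_{j+1}\ge1/2$, by the definition of $I_G$ and the convention $\lambda_{n+1}=1$.
- Each $j$ lies in at most two of the sets, because $j\in I_G$ forces $2\Lambda_{i_G}\in(2\Lambda_j-1,2\Lambda_j]$.

Consequently
$$\sum_G\rho_u\Big(\frac{c_1|a^{(k)}_G|_2}{4L}\Big)\le4\sum_{j=k+1}^n\lambda_{j+1}\rho_u\Big(\frac{c_1\tau_j}L\Big)\le\frac{4(A_0+|a^{(k)}|_2)}L.\tag{10}$$

*Step 4: two cases.* Let $c_3=c_1^3/64$. If $K(a^{(k)},\sqrt p)\ge c_3L$, then Lemma 3 gives $S\ge c_1c_3L$ with probability at least $c_1^p$, and (7) finishes the proof.

Otherwise $|a^{(k)}|_2<c_3L$ and $B_u(a^{(k)})>\omega/2\ge4L/c_1$. The left side of (10) then exceeds $1$, so $A_0\ge L/8$. Chebyshev's inequality gives
$$\mathbb P[S\le-c_1^2L/32]\le(32c_3/c_1^2)^2=c_1^2/4 .$$
With (9), this shows that $S+A\ge c_1^2L/32$ with probability at least $c_1^2/4\ge(c_1/2)^p$. Again (7) finishes the proof. ∎

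**Proof of Theorem 1(b).** The upper bound follows from (a).

For the lower bound, fix an integer $p\ge2$ and put $\Psi=\Psi^u_n(\sqrt p)\in(0,1]$. Let $k$ be the largest index with $P_k\le\Psi/2$. Then $k<n$, and Lemma 4 applies with $\omega=\Psi/2$.

Use the linear mechanism for the first $k$ ratings. Then use the mechanism of Lemma 4 until the first time $T\ge k$ with $\|X_T\|\ge c_2\Psi/2$, and use the linear mechanism afterwards. We have $\mathbb P[T\le n]\ge c_2^p$.

On $\{T\le n\}$, the process is a martingale from time $T$ on, so $\mathbb E[\|X_n\|\mid\mathcal H_T]\ge\|X_T\|$. Let $k'$ attain the minimum defining $\Psi$, and put $T'=\max(T,k')$. Since $P_{k'}\le\Psi$, we have $\|X_{T'}\|\le\|X_T\|+\Psi$. By (4),
$$\mathbb E\big[\|X_n-X_{T'}\|^2\mid\mathcal H_T\big]\le M|a^{(k')}|_2^2\le M\Psi^2 .$$
As $\Psi\le2\|X_T\|/c_2$, the conditional second moment of $\|X_n\|$ is at most a constant times $\|X_T\|^2$. Applying (F4) conditionally gives
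$$\mathbb P\big[\|\beta_n-\alpha\|\ge c_2\Psi^u_n(\sqrt p)/4\big]\ge c_4^p$$
for some $c_4\in(0,1/e]$.

For $\delta\le c_4^3$, let $p$ be the largest integer with $c_4^p>\delta$. Then $p\ge2$ and $2p\ln(1/c_4)\ge\ln(1/\delta)$. Hence
$$Q_n(\delta)\ge\frac{c_2}{4}\Psi_n^u(\sqrt p)\ge\frac{c_2}{4\sqrt{2\ln(1/c_4)}}\,\Psi_n^u\big(\sqrt{\ln(1/\delta)}\big).$$
For a regular norm, use $\Psi_n^u\ge c_\rho\Psi_n$. ∎

### A.4 Consequences

**Proof of Theorem 2.** *Sufficiency.* For $n_{m-1}<j\le n_m$ we have $P_{j,n_m}\ge1/2$. Theorem 1(a), with $t^2$ increasing to $\phi^*_{n_m}(\epsilon)$, gives
$$\mathbb P\Big[\max_{n_{m-1}<j\le n_m}\|\beta_j-\alpha\|>2C_0\sqrt M\epsilon\Big]\le e^{-\phi^*_{n_m}(\epsilon)} .$$
This is trivially true when $\phi^*_{n_m}(\epsilon)=0$. The Borel–Cantelli lemma gives convergence.

*Windows.* Suppose that the first condition of (1) holds. Given $\omega\in(0,1)$, let $k_m$ be the largest $k$ with $P_{k,n_m}\le\omega$. The definition of the checkpoints gives $P_{n_{m-d}+1,\,n_m}\le2^{1-d}$ for $1\le d\le m$. Fix $d$ with $2^{1-d}\le\omega$. Then $k_m>n_{m-d}$ for $m\ge d$. So the windows $[k_m,n_m]$ are disjoint along each residue class of $m$ modulo $d$.

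*Necessity.* If the first condition fails, then $\prod_{j\ge2}q_j>0$. Under the linear mechanism, $\mathbb E[\beta_n-\alpha\mid\mathcal H_1]=P_{1,n}(e_{R_1}-\alpha)$ does not tend to zero. By bounded convergence, $\beta_n$ does not converge to $\alpha$ almost surely.

Suppose instead that the first condition holds and the second fails for some $\epsilon$. Write $z_m=\phi^*_{n_m}(\epsilon)$, and discard the indices with $z_m=\infty$. Put $\Gamma=\ln(1/c_2)\ge1$ and $p_m=\lceil z_m/\Gamma\rceil+2$. Since $\Gamma p_m>z_m$, regularity gives
$$\Psi^u_{n_m}(\sqrt{p_m})\ge c_\rho\epsilon/\sqrt\Gamma=:2\omega .$$
Also $c_2^{p_m}\ge c_2^3e^{-z_m}$.

Take the windows for this $\omega$, and a residue class on which $\sum e^{-z_m}=\infty$. Use Lemma 4 on each window of this class, with horizon $n_m$, and use the linear mechanism elsewhere. Given the past, the error reaches $c_2\omega$ in window $m$ with probability at least $c_2^3e^{-z_m}$. By Lévy's conditional Borel–Cantelli lemma, this happens infinitely often almost surely.

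*Comparison with [1].* The interval $(k,n]$ meets $N\le2+2\sum_{j=k+2}^n\tilde w_j$ generations. From $\rho(t)\le t$ and the Cauchy–Schwarz inequality,
$$\Psi_n(t)\le P_k+(\sqrt N+t)\Big(\sum_{j=k+1}^n\tilde w_j^2\Big)^{1/2}.\tag{11}$$
Assume the hypotheses of [1], and put $\bar g=\sup g_j<1$. The first condition of (1) is clear. For $\epsilon\in(0,1)$, take the windows with $\omega=\epsilon/2$. Since $P_{k_m+1,n_m}>\epsilon/2$,
$$(1-\bar g)\sum_{j=k_m+2}^{n_m}\tilde w_j\le\ln(2/\epsilon).$$
So $N$ is bounded in $m$. The numbers $v_m=\sum_{k_m<j\le n_m}\tilde w_j^2$ are summable, because the windows have bounded overlap. For large $m$, (11) gives $\phi^*_{n_m}(\epsilon)\ge\epsilon^2/(16v_m)$. Thus $e^{-\phi^*_{n_m}(\epsilon)}\le16v_m/\epsilon^2$, and (1) holds.

For the last example, $\sum_j\tilde w_j(1-g_j)=\sum_jj^{-0.7}=\infty$. Taking $k=n-\lceil n^{0.72}\rceil$ in (11) gives
$$\Psi_n(t)\le e^{-n^{0.02}}+C(n^{-0.03}+tn^{-0.14}).$$
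So $\phi_n^*(\epsilon)\ge\epsilon^2n^{0.28}/C$ for large $n$, and (1) holds. ∎

**Proof of Theorem 3.** The definitions give
$$(1-g_j)a_j=P_j-P_{j-1}.\tag{12}$$
Hence $\sum_{j\le k}a_j\le P_k/(1-g)$. Restoring the first $k$ entries of $a$ increases each of $B$ and $K$ by at most this sum. For $B$, this uses its subadditivity and the bound $B(b)\le|b|_1$. It follows that $\Psi_n(t)\asymp B(a)+K(a,t)$.

From $\tilde w_j=(c+1)/j+O(j^{-2})$ we obtain
$$P_j\asymp(j/n)^\nu,\qquad a_j\asymp j^{\nu-1}n^{-\nu},\qquad\Lambda_j=(c+1)g\ln j+O(1).$$
So each generation meets boundedly many dyadic intervals, and each dyadic interval meets boundedly many generations.

If $\nu\ne1/2$, a geometric sum gives $B(a)\le\sum_m|a_{G_m}|_2\lesssim n^{-\min(\nu,1/2)}$. This is dominated by the claimed order.

If $\nu=1/2$, there are $O(\ln n)$ nonempty generations, each with $|a_G|_2^2=O(1/n)$, and $|a|_2^2\asymp(\ln n)/n$. So a number of order $\ln n$ of them have $|a_G|_2\asymp n^{-1/2}$. Since $\rho^{-1}$ is concave and increasing, $B(a)\asymp n^{-1/2}/\rho^{-1}(1/\ln n)$.

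To bound $K$ from above, take $J=\emptyset$ when $\nu>1/2$, and $J=\{j\le t^2\}$ otherwise. To bound it from below, use $K(a,t)\ge\sum a_jy_j$, valid whenever $|y|_\infty\le1$ and $|y|_2\le t$. For $\nu>1/2$, $\nu=1/2$ and $\nu<1/2$ respectively, take
$$y_j=\frac t{\sqrt n},\qquad y_j=\frac{t}{\sqrt{2\max(j,t^2)\ln(en/t^2)}},\qquad y_j=\mathbf 1_{\{j\le t^2\}} .$$
The two bounds agree, and give the orders $t/\sqrt n$, $t\sqrt{\ln(en/t^2)/n}$ and $(t^2/n)^\nu$. Apply Theorem 1(b). ∎

**Proof of Theorem 4.** Put $t=\sqrt{\ln(1/\delta)}\ge1$.

*Upper bound.* For the stated rule and $j\ge2$,
$$q_j=\frac{\tilde w_j}{\tilde w_{j-1}}=\frac1{1+\kappa\tilde w_{j-1}},\qquad\lambda_j=(1-\kappa)\tilde w_{j-1}.$$
So $P_j=\tilde w_n/\tilde w_j$ and $a_j=\tilde w_n\le1/(\kappa n)$ for all $j\ge1$. Hence $K(a,t)\le t/(\kappa\sqrt n)$.

Let $n\in G_m$, and let $i$ be the last index of a nonempty generation $G_{m-d}$. Since $\lambda_j\ge\tilde w_i/2$ for $j\le i$, this generation has at most $2/\tilde w_i=2P_i/\tilde w_n$ elements. Since $q_j\le e^{-\kappa\lambda_j/2}$, we have $P_i\le e^{-\kappa(d-1)/4}$. Therefore
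$$|a_{G_{m-d}}|_2\le2\sqrt{\tilde w_n}\,e^{-\kappa d/8}.$$
As $\sum_{d\ge0}e^{-\kappa d/8}\le9/\kappa$, convexity gives
$$B(a)\le\frac{18\sqrt{\tilde w_n}}{\rho^{-1}(\kappa)}\le\frac{18}{\sqrt{\kappa n}\,\rho^{-1}(\kappa)} .$$
Apply Theorem 1(b) and $Q_n(\delta)\le1$.

*Lower bound.* By compactness, choose a unit $u$ with $\rho_u(\rho^{-1}(\kappa))=\kappa$. Fix any weights and put $\Psi=\Psi_n^u(t)$. By Theorem 1(b), it suffices to bound $\Psi$ from below, and we may assume $\Psi<1/4$.

Some $k\ge1$ satisfies $P_k+B_u(a^{(k)})+K(a^{(k)},t)\le2\Psi$. Indeed, if the minimum is attained at $0$, then $k=1$ works, because $P_1=a_1\le K(a,t)$. Let $k'\ge k$ be the largest index with $P_{k'}<1/2$, and put $b=a^{(k')}$. Then $B_u(b)+K(b,t)\le2\Psi$. By (12),
$$\frac1{2\kappa}\le|b|_1\le\frac1\kappa .$$
The Cauchy–Schwarz inequality now gives
$$K(b,t)\ge\min\Big(1,\frac t{\sqrt n}\Big)|b|_1\ge\frac12\min\Big(1,\frac t{\kappa\sqrt n}\Big).$$

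For $j>k'$, both $a_j$ and $\lambda_j$ lie in $[\tilde w_j/2,\tilde w_j]$. So every generation has $|b_G|_1\le3$, and at most $2+4/\kappa\le6/\kappa$ generations meet $(k',n]$. Those with $|b_G|_1<1/24$ carry total mass at most $1/(4\kappa)$. Hence at least $1/(12\kappa)$ generations have $|b_G|_1\ge1/24$.

At least half of these have at most $24\kappa n$ elements. Thus at least $1/(24\kappa)$ generations satisfy $|b_G|_2\ge1/(120\sqrt{\kappa n})$. By the definition of $B_u$ and convexity,
$$\rho_u\Big(\frac1{2880\sqrt{\kappa n}\,B_u(b)}\Big)\le\kappa .$$
The function $\rho_u$ is strictly increasing where it is positive, so
$$B_u(b)\ge\frac1{2880\sqrt{\kappa n}\,\rho^{-1}(\kappa)} .$$
Adding the bounds on $K(b,t)$ and $B_u(b)$ completes the proof. ∎
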